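\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent\ignorespaces}

\title{Data-Driven Tracking MPC for Changing Setpoints\\
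without Constraint Margins or Cost Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data-driven tracking model predictive control (MPC) scheme of Berberich, K\"ohler, M\"uller and Allg\"ower for unknown linear time-invariant systems with noise-free data.
Its stability proof keeps all artificial equilibria strictly inside the constraints and uses a detectable stage cost.
We replace these two hypotheses by necessary and sufficient conditions, leaving the optimal control problem unchanged.
We assume convex constraints with bounded inputs, a compact convex set of artificial equilibria with one strictly admissible element, a strongly convex offset cost, and a transversality condition where the constraints are not polyhedral.
The scheme then tracks the setpoints in this set exponentially, for all long horizons, if and only if the weighted plant is left invertible and no normal of the active constraints is a zero direction for a real zero larger than one.
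The error bound is linear in the increments of a changing setpoint.
An unreachable setpoint leaves an offset that is at most exponentially small in the horizon, and projecting the setpoint removes it.
For polyhedral sets and a left invertible weighted plant, finitely many linear programs decide, at each horizon, whether unreachable setpoints are also tracked exponentially without projection.
\end{abstract}

\section{Introduction}
By a theorem of \citet{Willems05}, the time shifts of one sufficiently rich experiment span all trajectories of a given length of a controllable linear time-invariant (LTI) system.
This description serves as the prediction model in the MPC scheme of \citet{Coulson19}, and \citet{Berberich21} prove stability for such a scheme with terminal equality constraints.
To handle setpoints that change or cannot be reached, \citet{Berberich20} add an artificial equilibrium as a decision variable, following the model-based design of \citet{Limon08}.
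Their main theorem gives recursive feasibility, constraint satisfaction and, for a constant target, exponential stability of the optimal reachable equilibrium.
Artificial references are also used for nonlinear systems \citep{Limon18}, periodic targets \citep{Koehler20}, and nonlinear systems described by data \citep{Berberich22}; see the survey by \citet{Krupa24}.

Two hypotheses run through this literature.
First, the artificial equilibria must keep a margin from the boundary of the constraints.
The closed loop therefore cannot converge to a setpoint with an active constraint \citep[Section~II]{Krupa24}, and the margin is still present in recent work such as \citet{Braendle26}.
It is motivated by a possible loss of controllability \citep{Rao99,Limon24}; for an infinite-horizon regulator with active steady-state constraints, see \citet{Pannocchia03}.
Second, the stage cost must be positive definite, observable or detectable \citep{Berberich20,Galuppini23,Limon24}.

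The present paper determines what the scheme of \citet{Berberich20} needs in place of these hypotheses.
Under Assumptions~\ref{ass:sets} and~\ref{ass:reg} below, it tracks all setpoints in the set of artificial equilibria exponentially, for all long horizons, if and only if two algebraic conditions hold (Theorem~\ref{thm:main}).
The first is a rank condition, which allows a zero output weight for unstable plants and a zero input weight for left invertible non-minimum-phase plants.
The second excludes certain boundary equilibria, which we call traps.
No controller can steer a trap to a strictly admissible equilibrium, so a margin is needed only where every controller would fail.
The stability estimate permits the setpoint to change at every step, and the theorem contains the main result of \citet{Berberich20}.
For polyhedral sets, and under the rank condition, we also obtain an exact criterion at every fixed horizon that covers unreachable setpoints (Theorem~\ref{thm:poly}).
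To our knowledge, both characterizations are new in the model-based setting as well.

Section~\ref{sec:prelim} collects the setting and the assumptions.
Section~\ref{sec:mpc} recalls the scheme and proves the results.
Section~\ref{sec:examples} applies them to a four tank system and shows their limits, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\|a\|_P^2=a^\top Pa$ for $P\succeq0$.
The vector $w_{[a,b]}$ stacks $w_a,\dots,w_b$, and $H_L(w)$ is the Hankel matrix whose columns are the windows of length $L$ of $w$.
Inputs and outputs are combined into $w=(u,y)\in\R^{m+p}$, and superscripts $u$ and $y$ select the two parts of such a vector.
A sequence $(b_k)_{k\ge0}$ is identified with the formal series $b(s)=\sum_kb_ks^k$.
The letter $c$ denotes positive constants that may change between occurrences.

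\subsection{Data-driven system representation}
The unknown plant has order $n\ge1$ and a minimal realization
\[
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\]
which is used only in the analysis.
A \emph{trajectory} is a sequence $w$ generated by these equations.
By observability, $n$ consecutive samples determine the state.
Let $G(\lambda)=\sum_{k\ge0}G_k\lambda^{-k}$ be the transfer matrix, $\tau$ the first index with $G_\tau\ne0$, and $n_c\le n$ the controllability index.
An input $u^d$ is \emph{persistently exciting of order $L$} if $H_L(u^d)$ has full row rank.

\begin{theorem}[\citealp{Willems05}]\label{thm:willems}
Let $w^d=(u^d,y^d)$ be a trajectory whose input is persistently exciting of order $L+n$.
Then the image of $H_L(w^d)$ is the set of trajectories of length $L$.
\end{theorem}

The proofs also use a polynomial representation.
Choose $K$ such that $A+BK$ is nilpotent and substitute $u=Kx+v$.
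The transfer matrix from $v$ to $w$ is a polynomial in the delay $s$,
\[
M(s)=\begin{bmatrix}I\\D\end{bmatrix}
+s\begin{bmatrix}K\\C+DK\end{bmatrix}\bigl(I-s(A+BK)\bigr)^{-1}B .
\]
Thus $M(s)v(s)$ is a trajectory from the zero state for every series $v$.
Since $M^u(0)=I$ and $M^y(s)=G(1/s)M^u(s)$, the matrix $\tilde M(s)=\diag(I,s^{-\tau}I)M(s)$ is also a polynomial, with $\tilde M(0)=\left[\begin{smallmatrix}I\\G_\tau\end{smallmatrix}\right]$.

\subsection{Input-output equilibria}
For real $\lambda\ge1$, let $\cM(\lambda)$ be the space of all $w$ such that $(w,\lambda w,\dots,\lambda^nw)$ is a trajectory.
By Theorem~\ref{thm:willems}, it can be computed from data.
Observability forces $x_1=\lambda x_0$ along such a trajectory, so
\begin{equation}\label{eq:modes}
\cM(\lambda)=\{(u,Cx+Du):\lambda x=Ax+Bu\}=\operatorname{im}M(1/\lambda).
\end{equation}
The elements of $\cM(1)$ are the \emph{equilibria}.
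The steady state of an equilibrium $e$ is $\Pi e$ for a linear map $\Pi$.
By controllability, there is $\Gamma>0$ such that any state $x$ can be steered to any $\Pi e$ in $n_c$ steps with
\begin{equation}\label{eq:deadbeat}
|w_k-e|\le\Gamma|x-\Pi e|,\qquad 0\le k<n_c.
\end{equation}

A trajectory is \emph{admissible} if it stays in the constraint set $\W=\U\times\Y$.
The artificial equilibria are taken from a set $\E$.
The stage and offset weights are $\Omega=\diag(R,Q)\succeq0$ and $\Lambda=\diag(S,T)\succeq0$.

\begin{assumption}\label{ass:sets}
The set $\U$ is compact and convex, and $\Y$ is closed and convex.
The set $\E\subseteq\cM(1)\cap\W$ is compact and convex and contains a point $e^\circ\in\inte\W$.
The matrix $\Lambda$ is positive definite on $\cE=\operatorname{span}(\E-\E)$.
\end{assumption}

The last condition is the strong convexity assumption of \citet{Berberich20}.
They require in addition that $\E\subseteq\inte\W$, that $\Y$ is compact, that $Q,R,T\succ0$, and that $B$ has full column rank.
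We fix $c_0\ge1$ with $|\Pi e|\le c_0\|e\|_\Lambda$ on $\cE$.

For a target $r\in\R^{m+p}$, the \emph{optimal reachable equilibrium} $e(r)$ is the minimizer of $\|e-r\|_\Lambda$ over $\E$.
Let $\chi_r$ be the minimal value, and put $f_r(e)=\|e-r\|_\Lambda^2-\chi_r^2$.
For $e\in\E$ and any $r,r'$,
\begin{equation}\label{eq:offset}
\|e-e(r)\|_\Lambda^2\le f_r(e),\qquad
\sqrt{f_{r'}(e)}\le\sqrt{f_r(e)}+\|r'-r\|_\Lambda .
\end{equation}
The first inequality is the optimality condition for $e(r)$.
For the second, put $\Delta=\|r'-r\|_\Lambda$ and $a=\|e(r')-e(r)\|_\Lambda$.
Then
\begin{align*}
f_{r'}(e)&=f_r(e)-f_r(e(r'))-2(r'-r)^\top\Lambda(e-e(r'))\\
&\le f_r(e)-a^2+2\Delta\bigl(\sqrt{f_r(e)}+a\bigr)\le\bigl(\sqrt{f_r(e)}+\Delta\bigr)^2 .
\end{align*}
Taking $e=e(r)$ in \eqref{eq:offset} also gives $\|e(r')-e(r)\|_\Lambda\le\|r'-r\|_\Lambda$.

The constraints active at $e$ are described by the normal cone
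$\cN(e)=\{\nu:\nu^\top(w-e)\le0\text{ for all }w\in\W\}$.
Its polar is the tangent cone $\cT(e)$.

\begin{definition}\label{def:trap}
An equilibrium $e\in\E$ is a \emph{trap} if some nonzero $\nu\in\cN(e)$ is orthogonal to $\cM(\lambda)$ for some real $\lambda>1$.
\end{definition}

If $\lambda$ is not a pole, orthogonality means $\nu^u+G(\lambda)^\top\nu^y=0$, so that $\lambda$ is a zero of the scalar output $\nu^\top w$.
A strictly admissible equilibrium is never a trap.
Neither is an equilibrium with $e^y\in\inte\Y$, unless the plant has a real pole larger than one.
The saturated equilibria of $x_{k+1}=2x_k+u_k$, which \citet{Limon24} use to motivate the margin, are traps.
Where the constraints are curved, we also exclude the corresponding degeneracy at $\lambda=\infty$.

\begin{assumption}\label{ass:reg}
At each $e\in\E$, at least one of the following holds.
\begin{itemize}
\item[(P)] The set $\W$ coincides with a polyhedron in a neighborhood of $e$.
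\item[(T)] No nonzero $\nu\in\cN(e)$ satisfies $\nu^u+G_\tau^\top\nu^y=0$.
\end{itemize}
\end{assumption}

This assumption is automatic for polyhedral constraints.
It is also automatic for arbitrary convex constraints if $e^y\in\inte\Y$ on $\E$, and hence in the setting of \citet{Berberich20}.

\section{Data-driven tracking MPC}\label{sec:mpc}
We recall the controller in Section~\ref{sec:scheme} and characterize its stability for long horizons in Section~\ref{sec:main}.
Section~\ref{sec:poly} treats fixed horizons and unreachable targets under polyhedral constraints.

\subsection{Tracking MPC scheme}\label{sec:scheme}
Let $L>n$.
Whenever a horizon $L$ is considered, we assume that a trajectory $w^d$ is available whose input is persistently exciting of order $L+2n+1$.
At time $t$, the scheme of \citet{Berberich20} receives a target $r_t$ and solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
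\min_{\alpha,\bar w,e}\quad&\sum_{k=0}^L\|\bar w_k-e\|_\Omega^2+\|e-r_t\|_\Lambda^2\\
\text{s.t.}\quad&\bar w_{[-n,L]}=H_{L+n+1}(w^d)\alpha,\qquad \bar w_{[-n,-1]}=w_{[t-n,t-1]},\\
&\bar w_0,\dots,\bar w_L\in\W,\qquad \bar w_{L-n}=\dots=\bar w_L=e\in\E .
\end{aligned}
\end{equation}
It applies the input $\bar w_0^u$ of any minimizer and repeats this at time $t+1$.

Put $\ell=L-n$.
A \emph{plan from $x$} is an infinite admissible trajectory $\pi$ with initial state $x$ that equals some $\pi_\infty\in\E$ at all times $k\ge\ell$.
By Theorem~\ref{thm:willems}, Problem~\eqref{eq:mpc} is equivalent to minimizing
\[
J_r(\pi)=\sum_{k\ge0}\|\pi_k-\pi_\infty\|_\Omega^2+f_r(\pi_\infty),\qquad r=r_t,
\]
over the plans from $x_t$, which form a compact convex set.
Let $\X$ be the set of states that admit a plan, and let $V(x,r)$ be the minimum for $x\in\X$.
We write $\pi^t$ for the minimizer chosen at time $t$, and set $e_t=\pi^t_\infty$ and $z_t=x_t-\Pi e(r_t)$.

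\begin{definition}\label{def:track}
The scheme \emph{tracks exponentially on} $\cR\subseteq\R^{m+p}$ if there are $\bar c>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:track}
|z_t|+|w_t-e(r_t)|\le\bar c\rho^t|z_0|+\bar c\sum_{k=0}^{t-1}\rho^{t-k}|r_{k+1}-r_k|
\end{equation}
for all $t\ge0$, all $x_0\in\X$, all target sequences in $\cR$, and all choices of minimizers.
\end{definition}

For a constant target, \eqref{eq:track} is exponential stability of $\Pi e(r)$ for the closed loop on the whole feasible set $\X$, uniformly in $r\in\cR$.
The constants may depend on $L$.

\subsection{Closed-loop guarantees}\label{sec:main}
Detectability of the stage cost will be replaced by left invertibility of the weighted plant:
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{bmatrix}R\\QG(\lambda)\end{bmatrix}=m\quad\text{for some $\lambda$ that is not a pole.}
\end{equation}
This holds if $R\succ0$, even with $Q=0$.
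It also holds with $R=0$ if $Q\succ0$ and $G$ is left invertible, wherever the zeros of $G$ lie.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sets} and~\ref{ass:reg} hold.
\begin{enumerate}
\item[(a)] If $x_0\in\X$, then $x_t\in\X$ and $w_t\in\W$ for all $t$ and every target sequence.
\item[(b)] The scheme tracks exponentially on $\E$ for all sufficiently large $L$ if and only if \eqref{eq:rank} holds and $\E$ contains no trap.
If $e$ is a trap, then no admissible trajectory from $\Pi e$ has a state converging to $\Pi e^\circ$.
\item[(c)] If \eqref{eq:rank} holds and $\E$ contains no trap, then there are $L_0$, $c>0$ and $\gamma\in(0,1)$ such that
\[
\limsup_{t\to\infty}|x_t-\Pi e(r)|\le c\,\gamma^L\chi_r
\]
for all $L\ge L_0$, all $x_0\in\X$, and every constant target $r\in\R^{m+p}$.
\item[(d)] If \eqref{eq:rank} holds, $\E\subseteq\inte\W$ and $L\ge n+n_c$, then the scheme tracks exponentially on every bounded set.
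\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
\step{(a). Recursive Feasibility and Constraint Satisfaction}
The shifted sequence $(\pi^t)^+=(\pi^t_{k+1})_{k\ge0}$ is a plan from $x_{t+1}$, and $w_t=\pi^t_0\in\W$.

\step{(b.1). Necessity}
Let $e$ be a trap, with $\nu$ and $\lambda$ as in Definition~\ref{def:trap}.
By \eqref{eq:modes}, the functional $(x,u)\mapsto\nu^\top(u,Cx+Du)$ vanishes on the kernel of $[A-\lambda I\ \ B]$.
Hence there is $\zeta$ such that $\nu^\top w_t=\zeta^\top(x_{t+1}-\lambda x_t)$ along every trajectory.
Along an admissible trajectory from $\Pi e$, the numbers $\phi_t=\zeta^\top(x_t-\Pi e)$ satisfy
\[
\phi_0=0,\qquad\phi_{t+1}=\lambda\phi_t+\nu^\top(w_t-e)\le\lambda\phi_t,
\]
so $\phi_t\le0$ for all $t$.
On the other hand, $(1-\lambda)\zeta^\top\Pi(e^\circ-e)=\nu^\top(e^\circ-e)<0$, so $\zeta^\top\Pi(e^\circ-e)>0$.
Thus $x_t\not\to\Pi e^\circ$, and \eqref{eq:track} fails for the target $e^\circ$ at every horizon.

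Suppose next that \eqref{eq:rank} fails.
Then $\Omega Ma=0$ for some polynomial vector $a$ with $a(0)\ne0$.
The trajectory $b=Ma$ starts at the zero state, has finite support, and satisfies $b_0\ne0$.
For $\ell>\deg b$ and small $\eta>0$, the sequence $e^\circ+\eta b$ is a plan from $\Pi e^\circ$ with zero cost for the target $e^\circ$.
Choosing it violates \eqref{eq:track}, whose right-hand side is zero.
Its shifts also have zero cost, so the closed loop can repeat this excursion forever.

In the rest of Part (b), we assume that \eqref{eq:rank} holds and that $\E$ contains no trap.

\step{(b.2). Leaving the Boundary}
We first build a sequence that converts the values of a polynomial on $[0,1]$ into coefficients.
For an integer $j\ge1$ and $k\in\mathbb Z$, let
\[
s_k=\min\{1,\max\{k,0\}/j\},\qquad h_k=\prod_{i>k}s_i .
\]
Then $h_k=0$ for $k<0$, $h_k>0$ for $k\ge0$, and $h_k=1$ for $k\ge j$.
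Moreover, $h_{k-i}=h_ks_k\cdots s_{k-i+1}$ and $|s_k\cdots s_{k-i+1}-s_k^i|\le i^2/j$.
For any polynomial vector $b$, the coefficients of $bh$ therefore equal $b(1)$ eventually and satisfy
\begin{equation}\label{eq:mult}
\left|\frac{(bh)_k}{h_k}-b(s_k)\right|\le\frac1j\sum_ii^2|b_i|,\qquad k\ge0.
\end{equation}
In particular, if $b$ maps $[0,1]$ into an open cone, then all coefficients of $bh$ lie in that cone for large $j$.
If $b$ is scalar and positive on $(0,1]$, we can first divide out a power of $s$, and conclude that $bh$ has nonnegative coefficients for large $j$.

\begin{lemma}\label{lem:leave}
Let $e\in\E$ not be a trap.
If (P) or (T) holds at $e$, then there are a trajectory $d$ from the zero state and an index $k_0$ such that $d_k=e^\circ-e$ for $k\ge k_0$ and, for all $k\ge0$,
\[
d_k\in\cT(e)\ \text{ in case (P)},\qquad
\tilde d_k:=(d^u_k,d^y_{k+\tau})\in\inte\cT(e)\ \text{ in case (T)}.
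\]
\end{lemma}

\begin{proof}
Write $\cT=\cT(e)$.
By separation, a subspace meets $\inte\cT$ unless it is orthogonal to a nonzero element of $\cN(e)$.
Hence $\operatorname{im}M(s)$ meets $\inte\cT$ for $s\in(0,1)$.
At $s=1$, both sets contain $e^\circ-e$.
The same statements hold for $\tilde M$, because $\cT$ is a product of an input cone and an output cone.

\emph{Case (T).}
Now $\operatorname{im}\tilde M(s)$ meets $\inte\cT$ at $s=0$ as well.
The condition $\tilde M(s)a\in\inte\cT$ is convex in $a$ and open in $(s,a)$.
A partition of unity thus gives a continuous solution $a(s)$ on $[0,1]$ with $M(1)a(1)=e^\circ-e$.
Bernstein approximation preserves the value at $1$, so we may take $a$ to be a polynomial.
For $d=Mah$ we have $\tilde d=\tilde Mah$, and \eqref{eq:mult} gives the claim.

\emph{Case (P).}
Write $\cT=\{w:Fw\ge0\}$, where $F$ has nonzero rows (possibly none), and put $P=FM$.
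For every $s\in(0,1]$, the inequality $P(s)a>0$ is solvable.
Order the field $\R(s)$ by the sign for small $s>0$.
Gordan's alternative holds over every ordered field.
It states that either $Pa^0>0$ has a solution over $\R(s)$, or $\mu^\top P=0$ has a nonzero solution $\mu\ge0$ over $\R(s)$.
Evaluation at a small $s>0$ rules out the latter.
Multiplying $a^0$ by the square of a common denominator, we get a polynomial $a^0$ and $\sigma\in(0,1/3)$ with $Pa^0>0$ on $(0,3\sigma]$.

As in Case (T), there is a polynomial $a^1$ with $Pa^1>0$ on $[\sigma,1]$ and $M(1)a^1(1)=e^\circ-e$.
Set
\[
a(s)=(2\sigma)^i(1-s)a^0(s)+s^ia^1(s).
\]
We claim that $Pa>0$ on $(0,1]$ for large $i$.
On $[\sigma,3\sigma]$, both terms contribute positively.
On $[3\sigma,1]$, the second term dominates.
On $(0,\sigma]$, the entries of $(1-s)Pa^0$ are at least $cs^{i_0}$ for some $i_0$, while $s^i\le s^{i_0}\sigma^{i-i_0}$, so the first term dominates.
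By \eqref{eq:mult}, the trajectory $d=Mah$ has $Fd_k\ge0$ for all $k$ if $j$ is large.
Its final value is $M(1)a(1)=e^\circ-e$.
\end{proof}

\step{(b.3). Approximate Local Controllability}
A boundary equilibrium need not be reachable in finite time.
The next lemma provides a substitute.

\begin{lemma}\label{lem:approx}
There are $\ell_1,\delta_1,c_1>0$ and $\gamma\in(0,1)$ with the following property.
If $\ell\ge\ell_1$, $\hat e\in\E$, $x\in\X$ and $\delta:=|x-\Pi\hat e|\le\delta_1$, then some plan $\pi$ from $x$ satisfies
\begin{equation}\label{eq:approx}
\sum_{k\ge0}\|\pi_k-\pi_\infty\|_\Omega^2\le c_1\delta^2,\qquad
\|\pi_\infty-\hat e\|_\Lambda\le\varepsilon\delta,
\end{equation}
where $\varepsilon=c_1\gamma^\ell$.
\end{lemma}

\begin{proof}
Since $\E$ is compact, it suffices to fix $e\in\E$ and treat all $\hat e$ with $|\hat e-e|\le\varrho$, for some $\varrho>0$.
Take $d$ and $k_0$ from Lemma~\ref{lem:leave}.
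Let $\W$ contain the closed ball of radius $\beta>0$ around $e^\circ$.
For $\eta\in[0,1]$, convexity gives
\begin{equation}\label{eq:ball}
\hat e_\eta:=\hat e+\eta(e^\circ-\hat e)\in\E,\qquad
\{w:|w-\hat e_\eta|\le\eta\beta\}\subseteq\W .
\end{equation}
We set $\eta=\kappa\delta$, and choose first $\kappa$ large, then $\varrho$ small, and then $\delta_1$ small.
The constants $c$ below do not depend on these choices, nor on $\hat e$, $x$ or $\ell$.

\emph{Phase 1: moving inward.}
For $k<k_0$, we take $\pi_k=b_k+\eta d_k$, where $b$ is a trajectory from $x$ with $|b_k-\hat e|\le c\delta$, chosen as follows.

In case (P), consider the conditions $b_k\in e+\cT(e)$, $k<k_0$.
They are linear inequalities in the inputs, with a matrix independent of $x$.
They are solvable because $x\in\X$ and $\W\subseteq e+\cT(e)$.
The constant input $\hat e^u$ violates them by at most $c\delta$.
By the theorem of \citet{Hoffman52}, the distance to the solution set of a solvable linear system is at most the violation times a constant that depends only on the matrix.
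This gives a solution $b$ with $|b_k-\hat e|\le c\delta$.
Then $\pi_k\in e+\cT(e)$ and $|\pi_k-e|\le\varrho+c(1+\kappa)\delta$, so $\pi_k\in\W$.

In case (T), let $b$ be the response to the constant input $\hat e^u$.
The outputs before time $\tau$ do not depend on the inputs, so they lie in $\Y$ because $x\in\X$.
The vectors $\tilde d_k$ take finitely many values, all in $\inte\cT(e)$.
Hence there are $\eta_0,\beta_0>0$ such that $\W$ contains the ball of radius $\eta_0\beta_0$ around $\hat e+\eta_0\tilde d_k$, for all $k$ and all $\hat e$ near $e$.
Since $\hat e\in\W$, the same holds with $\eta_0$ replaced by any $\eta\le\eta_0$.
For $\kappa\beta_0\ge c$, this radius absorbs $b_k-\hat e$, so all inputs and the remaining outputs are admissible.

\emph{Phase 2: coming to rest.}
The state at time $k_0$ is within $c\delta$ of $\Pi(\hat e+\eta(e^\circ-e))$.
Its distance from $\Pi\hat e_\eta$ is therefore at most $c(1/\kappa+\varrho)\eta\le\eta\beta/\Gamma$.
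By \eqref{eq:deadbeat} and \eqref{eq:ball}, we reach $\Pi\hat e_\eta$ admissibly in $n_c$ steps.

\emph{Phase 3: returning toward $\hat e$.}
Fix $\gamma_0\in(0,1)$ with $\Gamma(1-\gamma_0)\diam(\Pi\E)\le\gamma_0\beta$.
By \eqref{eq:deadbeat} and \eqref{eq:ball}, we can move admissibly from $\Pi\hat e_{\eta'}$ to $\Pi\hat e_{\gamma_0\eta'}$ in $n_c$ steps, for any $\eta'\in[0,1]$.
We do this $i^*=\lfloor(\ell-k_0)/n_c\rfloor-1$ times and then remain at rest.
The samples of the $i$-th move are within $c\gamma_0^i\eta$ of $\hat e$, and $|\pi_\infty-\hat e|\le c\gamma_0^{i^*}\eta$.
The samples of the first two phases are within $c(1+\kappa)\delta$ of $\hat e$.
Summing a geometric series gives \eqref{eq:approx} with $\gamma=\gamma_0^{1/n_c}$.
\end{proof}

\step{(b.4). Upper Bounds on $V$}
Let $\ell\ge\ell_1$ be so large that $\varepsilon\le1/(16c_0)$.
Put $c_2=c_1+1$, and fix $\theta\in(0,1)$ with $16c_2c_0^2\theta\le1$ and $\theta\diam(\Pi\E)\le\delta_1/2$.
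We claim that there is $c_3$, independent of $\ell$ and $r$, such that
\begin{equation}\label{eq:key}
V(x,r)\le\Bigl(1-\frac\theta2\Bigr)f_r(e)+c_3\bigl(|x-\Pi e|+\varepsilon\chi_r\bigr)^2
\end{equation}
for all $e\in\E$ and $x\in\X$ with $\delta:=|x-\Pi e|\le\delta_1/2$.

Let $\varphi=\sqrt{f_r(e)}$, $\hat e=(1-\theta)e+\theta e(r)$ and $\hat\delta=|x-\Pi\hat e|$.
Then $\hat\delta\le\delta_1$, and $\hat\delta\le\delta+c_0\theta\varphi$ by \eqref{eq:offset}.
Convexity gives $f_r(\hat e)\le(1-\theta)\varphi^2$, and hence $\|\hat e-r\|_\Lambda\le\varphi+\chi_r$.
The plan in \eqref{eq:approx} thus yields
\[
V(x,r)\le(1-\theta)\varphi^2+c_2\hat\delta^2+2\varepsilon(\varphi+\chi_r)\hat\delta .
\]
By Young's inequality and the choices of $\theta$ and $\varepsilon$,
\begin{align*}
c_2\hat\delta^2&\le\tfrac\theta8\varphi^2+2c_2\delta^2,\\
2\varepsilon\varphi\hat\delta&\le\tfrac\theta4\varphi^2+\tfrac8\theta\delta^2,\\
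2\varepsilon\chi_r\hat\delta&\le\tfrac\theta8\varphi^2+2\varepsilon\chi_r\delta+8\theta c_0^2\varepsilon^2\chi_r^2 .
\end{align*}
Adding these bounds proves \eqref{eq:key}.

Now let the targets lie in a bounded set on which $\varepsilon\chi_r=0$, such as $\E$.
Compactness of $\U$ and $\E$ gives $V(x,r)\le c(1+|x|^2)$ on $\X$.
Hence \eqref{eq:key} also holds for $\delta>\delta_1/2$, with a larger constant that depends on $\ell$.
We apply it once with $e=e(r_t)$, and once with $e=e_t$, using $f_{r_t}(e_t)\le V(x_t,r_t)$.
For $v_t:=\sqrt{V(x_t,r_t)}$, this gives
\begin{equation}\label{eq:upper}
v_t\le c|z_t|,\qquad v_t\le c|x_t-\Pi e_t| .
\end{equation}

\step{(b.5). Revisions of the Plan}
This part uses only Assumption~\ref{ass:sets} and \eqref{eq:rank}, and holds for every $\ell\ge1$ and all targets.
Consider the finite-dimensional space of all trajectories $\pi$, admissible or not, that equal some $\pi_\infty\in\cE$ from time $\ell$ on.
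Let $\xi_k(\pi)$ be the state at time $k$, and put
\[
q(\pi)=\sum_{k\ge0}\|\pi_k-\pi_\infty\|_\Omega^2+\|\pi_\infty\|_\Lambda^2 .
\]
Suppose that $\xi_0(\pi)=0$ and $q(\pi)=0$.
Then $\pi_\infty=0$, so $\pi^u$ is a polynomial with $R\pi^u(s)=0$ and $QG(1/s)\pi^u(s)=0$.
By \eqref{eq:rank}, $\pi=0$.
Equivalence of norms therefore gives
\begin{equation}\label{eq:norm}
\sup_k\bigl(|\pi_k|+|\xi_k(\pi)|\bigr)\le c\bigl(|\xi_0(\pi)|+\sqrt{q(\pi)}\bigr).
\end{equation}
The form $q$ is the quadratic part of $J_r$.
If $\pi^*$ is optimal and $\pi$ is a plan from the same state, the first-order optimality condition gives $J_r(\pi)\ge J_r(\pi^*)+q(\pi-\pi^*)$.
In particular, the optimal plan is unique.

The \emph{revision} $\varpi^t=\pi^{t+1}-(\pi^t)^+$ is a trajectory from the zero state.
Put $g_t=\sqrt{q(\varpi^t)}$ and $\Delta_t=\|r_{t+1}-r_t\|_\Lambda$.
Shifting does not increase the cost, so \eqref{eq:offset} gives
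\begin{equation}\label{eq:onestep}
v_{t+1}^2+g_t^2\le J_{r_{t+1}}\bigl((\pi^t)^+\bigr)\le(v_t+\Delta_t)^2 .
\end{equation}
Let $\bar g_t^{\,2}=\sum_{k=t}^{t+\ell-1}g_k^2$ and $\bar\Delta_t=\sum_{k=t}^{t+\ell-1}\Delta_k$.
By \eqref{eq:onestep} and the triangle inequality, the quantity $(v_{t+i}^2+\sum_{k=t}^{t+i-1}g_k^2)^{1/2}$ grows by at most $\Delta_{t+i}$ when $i$ increases by one.
Hence
\begin{equation}\label{eq:multistep}
\bigl(v_{t+\ell}^2+\bar g_t^{\,2}\bigr)^{1/2}\le v_t+\bar\Delta_t .
\end{equation}

Next, we follow the predictions made for the fixed time $t+\ell$.
The vector $\xi_{\ell-i}(\pi^{t+i})-\Pi e_{t+i}$ vanishes for $i=0$, by the terminal constraint.
For $i=\ell$, it equals $x_{t+\ell}-\Pi e_{t+\ell}$.
Its increment from $i$ to $i+1$ is $\xi_{\ell-i-1}(\varpi^{t+i})-\xi_\ell(\varpi^{t+i})$, which has norm at most $cg_{t+i}$ by \eqref{eq:norm}.
Consequently,
\begin{equation}\label{eq:arrive}
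|x_{t+\ell}-\Pi e_{t+\ell}|\le c\,\bar g_t .
\end{equation}
Together with \eqref{eq:offset} and \eqref{eq:multistep}, this yields
\begin{equation}\label{eq:state}
|z_{t+\ell}|\le|x_{t+\ell}-\Pi e_{t+\ell}|+c_0v_{t+\ell}\le c\,(v_t+\bar\Delta_t).
\end{equation}

\step{(b.6). Exponential Decay}
By \eqref{eq:upper} and \eqref{eq:arrive}, there is $c_4>0$ with $v_{t+\ell}^2\le c_4\bar g_t^{\,2}$.
Inserting this into \eqref{eq:multistep} gives
\[
v_{t+\ell}\le\rho_0(v_t+\bar\Delta_t),\qquad\rho_0=(1+1/c_4)^{-1/2}<1 .
\]
We iterate this inequality from $v_0\le c|z_0|$ and apply \eqref{eq:state}.
This proves the bound on $|z_t|$ in \eqref{eq:track} at multiples of $\ell$, with $\rho=\rho_0^{1/\ell}$.
Finally, $q(\pi^t-e(r_t))\le v_t^2$ by \eqref{eq:offset}.
Applying \eqref{eq:norm} to $\pi^t-e(r_t)$ and using \eqref{eq:upper}, we obtain
\[
|w_t-e(r_t)|\le c|z_t|,\qquad|z_{t+1}|\le c|z_t|+c_0\Delta_t .
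\]
These bounds cover $w_t$ and the intermediate times, which completes Part (b).

\step{(c). Unreachable Targets}
For a constant target, \eqref{eq:onestep} gives $\sum_tg_t^2\le v_0^2$.
Thus $|x_t-\Pi e_t|\to0$ by \eqref{eq:arrive}, and \eqref{eq:key} applies with $e=e_t$ for large $t$.
It gives $\limsup v_t\le\sqrt{2c_3/\theta}\,\varepsilon\chi_r$.
The first inequality in \eqref{eq:state} proves the claim, because $c_0$, $c_1$, $c_3$ and $\theta$ do not depend on $\ell$ or $r$.

\step{(d). Strictly Admissible Equilibria}
The compact set $\E$ has a positive distance from the boundary of $\W$.
Hence \eqref{eq:deadbeat} gives the conclusion of Lemma~\ref{lem:approx} with $\ell_1=n_c$ and $\varepsilon=0$.
Parts (b.4)--(b.6) then apply to every bounded set of targets. \qed

\medskip
Since $n_c\le n$ and $R\succ0$ implies \eqref{eq:rank}, Parts (a) and (d) contain the main theorem of \citet{Berberich20}, where closedness of the equilibrium set is implicit.
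Part (b) also gives exact tracking of arbitrary targets after one preprocessing step.
If $e(r_t)$ is computed from the data and passed to \eqref{eq:mpc} in place of $r_t$, then \eqref{eq:track} holds for all target sequences, because $r\mapsto e(r)$ is Lipschitz.

Several ingredients of the proof have precedents.
Moving the artificial equilibrium toward the optimal one, as in (b.4), is the standard argument of \citet{Limon08,Limon18} and \citet{Koehler20}, and the controllability index is the known horizon bound for models \citep{Limon24}.
\citet{Berberich20} use strong convexity to bound the change of the artificial equilibrium between two steps.
Part (b.5) applies this idea to the whole plan.
A plan that is hardly revised brings the plant to rest, and this is what replaces detectability.
For unconstrained regulation, stability with a terminal equality constraint and no state weight goes back to \citet{Kleinman74}.

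Definition~\ref{def:trap} is akin to the spectral tests for controllability under conic constraints of \citet{Evans77}, \citet{Aubin86} and \citet{Kaba15}, which have data-based versions \citep{Eising21}.
Here the plant only has to leave the boundary, and only real $\lambda>1$ matter.
The proof of Lemma~\ref{lem:leave} is in the spirit of the multiplier theorem of \citet{Polya28} and of the local-global principle for polynomial modules of \citet{Einsiedler03}.

\subsection{Unreachable setpoints under polyhedral constraints}\label{sec:poly}
The offset in Theorem~\ref{thm:main}(c) can be nonzero, as Section~\ref{sec:examples} shows.
For polyhedral sets, we can decide at each horizon whether any offset occurs.

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{ass:sets} and \eqref{eq:rank} hold, let $\W$ and $\E$ be polyhedra, and let $L>n$.
The following are equivalent.
\begin{enumerate}
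\item[(i)] For every constant target $r$ and every $x_0\in\X$, the state converges to $\Pi e(r)$.
\item[(ii)] For any two vertices $e,\bar e$ of $\E$, some plan from $\Pi e$ ends at $e+\theta(\bar e-e)$ with $\theta\in(0,1]$.
\item[(iii)] The scheme tracks exponentially on every bounded subset of $\R^{m+p}$.
\end{enumerate}
\end{theorem}

Condition (ii) does not involve the weights.
It is checked by maximizing $\theta$ subject to the constraints of \eqref{eq:mpc}, which is one linear program in the data for each ordered pair of vertices.

\medskip
\noindent\emph{Proof.} It is clear that (iii) implies (i).
\step{(i) implies (ii)}
The vectors $\pi_\infty-e$, for plans $\pi$ from $\Pi e$, form a polytope containing zero.
They generate a closed convex cone in $\cE$.
If (ii) fails for $e,\bar e$, this cone does not contain $\bar e-e$.
By separation, there is $\zeta\in\cE$ with $\zeta^\top\Lambda(\bar e-e)>0$ and $\zeta^\top\Lambda(\pi_\infty-e)\le0$ for all these plans.
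Take $r=e+\zeta$.
Then $e\ne e(r)$, but $f_r(\pi_\infty)\ge f_r(e)$ for all plans from $\Pi e$.
Hence the constant plan $e$ is optimal, and the state stays at $\Pi e$.
Moreover, $\Pi e\ne\Pi e(r)$, since otherwise the constant plan $e(r)$ would be feasible and cheaper.
Thus (i) fails.

\step{(ii) implies (iii): Convergence}
Convex combinations with constant plans give a common $\theta$ in (ii).
Convex combinations over pairs of vertices then extend (ii) to all $e,\bar e\in\E$.

By the Karush--Kuhn--Tucker conditions, the graph of the optimal plan as a function of $(x,r)\in\X\times\R^{m+p}$ is a finite union of polyhedra.
The same is true of $r\mapsto e(r)$.
A single-valued map with such a graph and a convex domain is Lipschitz \citep{Robinson81}.
In particular, the closed-loop map $x_{t+1}=\Phi(x_t,r_t)$ is Lipschitz.

Let the target $r$ be constant.
By \eqref{eq:onestep} and \eqref{eq:arrive}, $|x_t-\Pi e_t|\to0$.
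If $e$ is a limit point of $(e_t)$, then by continuity the optimal plan from $\Pi e$ ends at $e$.
Hence $V(\Pi e,r)\ge f_r(e)$.
Take the plan in (ii) with $\bar e=e(r)$, and mix it with the constant plan $e$, with weights $\eta$ and $1-\eta$.
This gives
\[
f_r(e)\le c\eta^2+(1-\eta\theta)f_r(e),\qquad\eta\in(0,1].
\]
Letting $\eta\to0$ shows that $f_r(e)=0$.
Thus $e_t\to e(r)$ and $z_t\to0$.

\step{(ii) implies (iii): Uniform Exponential Rate}
Let the constant target range over a polytope $\cR$.
The constant plan $e(r)$ is optimal at $\Pi e(r)$, so Lipschitz continuity gives
\begin{equation}\label{eq:lip}
|w_t-e(r)|+|z_{t+1}|\le c|z_t|,\qquad v_0^2\le c(|z_0|+|z_0|^2).
\end{equation}
Since $v_t\le v_0$, it follows from \eqref{eq:state} that
\begin{equation}\label{eq:lyap}
\sup_t|z_t|\le c\bigl(|z_0|^{1/2}+|z_0|\bigr).
\end{equation}
For $z\ne0$ with $z+\Pi e(r)\in\X$, let $\vartheta(z,r)$ be the first time at which the solution from $z_0=z$ satisfies $|z_t|<|z|/2$.
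We show that $\vartheta$ is bounded for $r\in\cR$.

The function $\vartheta$ is finite and upper semicontinuous, so it is bounded on compact subsets of its domain.
The state $x_\ell$ differs from $\Pi e_0$ by the response to $\ell$ bounded input differences, so it lies in a fixed bounded set.
Hence $\vartheta\le\ell$ for large $|z|$.
Therefore $\vartheta$ is bounded on $\{|z|\ge\delta',\ r\in\cR\}$ for every $\delta'>0$.

By compactness, it remains to bound $\vartheta$ near each point $(0,\bar r)$ with $\bar r\in\cR$.
We use induction on $\dim\cR$.
The set
\[
\mathcal G=\bigl\{\bigl(x-\Pi e(r),\ r-\bar r,\ \Phi(x,r)-\Pi e(r)\bigr):x\in\X,\ r\in\cR\bigr\}
\]
is a finite union of polyhedra.
Inside a small closed cube centered at the origin, of half-width $\delta$, it thus coincides with a cone.
Choose $\delta'>0$ so small that, for $|z_0|\le\delta'$, the bounds on the state error in \eqref{eq:lip} (at $t=0$) and \eqref{eq:lyap} are at most $\delta$.

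Take $(z,r)$ in the domain of $\vartheta$ with $r\in\cR$, $|z|\le\delta'$ and $\|r-\bar r\|_\infty\le\delta$.
Let $\sigma\ge1$ be the largest factor for which $(z',r')=(\sigma z,\bar r+\sigma(r-\bar r))$ obeys the same two bounds.
The triple $(z,r-\bar r,z_1)\in\mathcal G$ stays in the cube when multiplied by $\sigma$, by \eqref{eq:lip}.
Hence $(z',r')$ lies in the domain of $\vartheta$, and $r'\in\cR$.
Its solution stays in the cube by \eqref{eq:lyap}, so dividing that solution by $\sigma$ gives the solution for $(z,r)$.
Thus $\vartheta(z,r)=\vartheta(z',r')$.

By maximality of $\sigma$, either $|z'|=\delta'$, where $\vartheta$ is bounded, or $\|r'-\bar r\|_\infty=\delta$.
The latter is impossible if $\dim\cR=0$.
Otherwise, it confines $r'$ to finitely many polytopes of smaller dimension, where the induction hypothesis applies.
So $\vartheta$ is bounded.
With \eqref{eq:lip}, this gives $|z_t|\le c\rho^t|z_0|$ for some $\rho<1$, uniformly in $r\in\cR$.

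\step{(ii) implies (iii): Changing Targets}
Choose $t_1\ge1$ such that the error for any constant target in $\cR$ is at least halved after $t_1$ steps.
Compare the closed loop from time $t$ with the one whose target is frozen at $r_t$.
Both stay in $\X$, and $\Phi$ and $e(\cdot)$ are Lipschitz, so
\[
|z_{t+t_1}|\le\tfrac12|z_t|+c\sum_{k=t}^{t+t_1-1}|r_{k+1}-r_k| .
\]
Also, $|w_t-e(r_t)|\le c|z_t|$ and $|z_{t+1}|\le c|z_t|+c|r_{t+1}-r_t|$ by \eqref{eq:lip}.
Iterating gives \eqref{eq:track} on $\cR$, and every bounded set lies in a polytope. \qed

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:poly}, statements (i)--(iii) hold for all sufficiently large $L$ in each of the following cases.
\begin{enumerate}
\item[(1)] For every vertex $e$ of $\E$ and every real $\lambda\ge1$, no nonzero vector in $\operatorname{span}\cN(e)$ is orthogonal to $\cM(\lambda)$.
\item[(2)] The plant has no real pole in $[1,\infty)$, and $e^y\in\inte\Y$ for all $e\in\E$.
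\item[(3)] The plant has a single input, and $\E$ contains no trap.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix distinct vertices $e,\bar e$.
It suffices to find a trajectory $d$ from the zero state that stays in $\cT(e)$ and is eventually a fixed positive multiple of $\bar e-e$.
Then $e+\eta d$ is a plan as in (ii) for small $\eta>0$ and all large $L$.
If $e\in\inte\W$, such a trajectory exists by \eqref{eq:deadbeat}, so let $e$ lie on the boundary of $\W$.

(1) Let the rows of $F$ be a basis of $\operatorname{span}\cN(e)$, and put $P=FM$.
Then $\psi=\det(PP^\top)$ is positive on $(0,1]$.
Write $\bar e-e=M(1)\bar a$, and define the polynomial
\[
a=\psi\bar a+P^\top\operatorname{adj}(PP^\top)\,(P(1)-P)\bar a .
\]
Then $Pa=\psi F(\bar e-e)$ and $a(1)=\psi(1)\bar a$.
By \eqref{eq:mult}, we can choose $h$ such that $\psi h$ has nonnegative coefficients.
The trajectory $d=Mah$ ends at $\psi(1)(\bar e-e)$ and satisfies $\nu^\top d_k=(\psi h)_k\,\nu^\top(\bar e-e)\le0$ for all $\nu\in\cN(e)$.

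(2) All normals have $\nu^y=0$, and $\cM(\lambda)$ is the graph of $G(\lambda)$ for $\lambda\ge1$.
Hence (1) applies.

(3) The set $\E$ is a segment, so $e^\circ-e$ is a positive multiple of $\bar e-e$.
Lemma~\ref{lem:leave} provides $d$.
\end{proof}

\section{Examples}\label{sec:examples}
\paragraph{Four tank system.}
\citet{Berberich20} consider the plant with $C=[I_2\ \ 0]$, $D=0$,
\[
A=\begin{bmatrix}0.921&0&0.041&0\\0&0.918&0&0.033\\0&0&0.924&0\\0&0&0&0.937\end{bmatrix},\qquad
B=\begin{bmatrix}0.017&0.001\\0.001&0.023\\0&0.061\\0.072&0\end{bmatrix},
\]
and the constraints $\U=[-1.2,1.2]\times[-2,2]$, $\Y=[0,1.2]^2$.
We keep their weights $Q=5I$, $R=I$, $S=0$, $T=200I$, but let $\E$ consist of all admissible equilibria.
The matrix $G(1)\approx\left[\begin{smallmatrix}0.215&0.429\\0.472&0.280\end{smallmatrix}\right]$ is invertible, and $u=(1,1)$ gives a strictly admissible equilibrium.
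Thus Assumption~\ref{ass:sets} holds.

All entries of $G(\lambda)$ are positive for $\lambda\ge1$.
The largest equilibrium output is attained at $u=(1.2,2)$ and is approximately $(1.117,1.128)$.
The upper output bounds are therefore inactive on $\E$, so every normal has $\nu^y\le0$.
At a trap, we would have $\nu^y\ne0$ and $\nu^u=-G(\lambda)^\top\nu^y>0$.
This forces $u=(1.2,2)$, where $\nu^y=0$, a contradiction.
By Theorem~\ref{thm:main}(b), the scheme with a long horizon tracks exponentially on the set of all admissible equilibria, including those with saturated inputs or zero outputs.
The same is true if either $Q$ or $R$ is set to zero.

\paragraph{The offset can be exponentially small and nonzero.}
Let $A=\diag(1/2,1)$, $B=C=I$, $D=0$, $\U=\{u:|u_2|\le u_1\le1\}$ and $\Y=\R^2$.
Let $\E$ consist of the admissible equilibria with $|y_2|\le1$, and take $Q=R=T=I$, $S=0$.
There is no trap.
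For the output target $(-1,0)$, the optimal steady state is zero and $\chi_r=1$.
Start at $x_0=(0,b)$ with $b=2^{1-\ell}$.
The input constraint implies that the final output of any plan satisfies $y_1\ge b|y_2-b|$.
Hence
\[
(y_1+1)^2+y_2^2\ge1+2y_1+b^2+2b(y_2-b)\ge1+b^2,
\]
and the constant plan is optimal.
The closed loop rests at distance $2^{1-\ell}$ from the optimal steady state.
The exponential order in Theorem~\ref{thm:main}(c) is therefore sharp.

\paragraph{The required horizon is not bounded in terms of the order.}
Let $G(\lambda)=1/((\lambda-\mu)(\lambda-\bar\mu))$ with $\mu=2\exp(\mathrm i\omega)$ and $\omega\in(0,\pi)$.
Take $\U=[0,1]$, $\Y=\R$, and let $\E$ consist of all admissible equilibria.
There is no trap.
A plan from the zero state has a bounded state, so its inputs satisfy
\[
\sum_{k<\ell}u_k\mu^{-k}+u_\infty\frac{\mu^{-\ell}}{1-1/\mu}=0 .
\]
For fixed $\ell$ and small $\omega$, all coefficients have positive real part, and the zero plan is the only plan.
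Thus, without a margin, no horizon that depends only on $n$ suffices in Theorem~\ref{thm:main}(b).

\paragraph{Assumption~\ref{ass:reg} cannot be omitted.}
Let $y_k=(u_{k-1}-u_{k-2},\,u_{k-2})$ and $\U=[-2,2]$, let $\Y$ be the unit disc, and let $\E$ consist of all admissible equilibria.
The boundary equilibria have $u=\pm1$.
Their normals have $\nu^u=0$ and $\nu^y$ parallel to $(0,1)$, and $(0,1)G(\lambda)=\lambda^{-2}\ne0$.
So there is no trap, but (P) and (T) both fail.
From rest at $u=1$, the next output is $(u_0-1,1)$, which forces $u_0=1$.
No controller can leave this equilibrium.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{ass:sets} and~\ref{ass:reg}, a rank condition on the weights and the absence of traps are necessary and sufficient for the scheme of \citet{Berberich20} to track changing setpoints in $\E$ exponentially at all long horizons.
For polyhedral sets and weights satisfying the rank condition, linear programs decide at each horizon whether the same estimate holds for all bounded target sequences.
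The analysis assumes exact data, and for curved constraints active on $\E$ it gives no explicit value for the required horizon.
Computing such a horizon from data, and treating active constraints under measurement noise, are not addressed here.

\end{document}
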